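\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{{\mathbf E}}
\renewcommand{\P}{{\mathbf P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{TV}}

\begin{document}

\title[Detection limits in infinite urn schemes]{Sharp detection limits for forward and backward processes in inhomogeneous infinite urn schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
{\small
\begin{quote}
\noindent{\sc Abstract. }
We ask which inhomogeneities of an infinite urn scheme can be detected from the forward and backward processes of numbers of non-empty urns. The balls are independent. Their distribution is arbitrary and changes at unknown places. If the number of changes grows more slowly than every power of the mean number of non-empty urns, the two processes detect every inhomogeneity that affects a non-vanishing share of the rare urns. This fails for any polynomial number of changes, and the forward process alone fails already for one change. For one change, the omega-square test of Chebunin and Kovalevskii is optimal up to a logarithmic factor among all tests that use the whole sample, and the change point can be estimated at a polynomial rate. The positive results do not assume regular variation.
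\medskip
\end{quote}
}

\section{Introduction}

Throw $n$ balls independently into urns $1,2,\ldots$, and let $X_k$ be the urn of the $k$th ball,
\[
p_{k,i}=\P(X_k=i),\qquad \sum_{i\ge1}p_{k,i}=1 .
\]
The {\em forward} and {\em backward} processes are
\[
R_k=\#\{X_1,\ldots,X_k\},\qquad R'_k=\#\{X_{n-k+1},\ldots,X_n\},\qquad 0\le k\le n .
\]
If the balls are the words of a text, these processes count the different words met when reading from the beginning and from the end.

A {\em segment} is a maximal run of consecutive balls with the same distribution. We write $s$ for the number of segments and put $V=\E R_n$, so $1\le V\le n$. The scheme is {\em homogeneous} if $s=1$, that is, $p_{k,i}=p_i$.

Karlin (1967) studied homogeneous schemes with $p_1\ge p_2\ge\ldots$ under the condition
\begin{equation}\label{reg}
\alpha(x)=\#\{i:\ p_i\ge1/x\}\ \text{ varies regularly with index }\theta\in(0,1).
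\end{equation}
It implies, for fixed $0<u<v$,
\begin{equation}\label{reg2}
\#\{i:\ u\le np_i\le v\}\sim(u^{-\theta}-v^{-\theta})\alpha(n),\qquad \sum_i\min(1,np_i)\asymp\alpha(n).
\end{equation}

Chebunin and Kovalevskii (2022) found the joint Gaussian limit of $(R,R')$ under (\ref{reg}) and used it to test homogeneity. Their statistic is
\begin{equation}\label{W}
W_n^2(\beta)=\int_0^1\left(Z_n(t)^2+Z'_n(t)^2\right)dt,\qquad Z_n(k/n)=\frac{R_k-(k/n)^\beta R_n}{\sqrt{R_n}} .
\end{equation}
Here $Z_n(0)=0$, $Z_n$ is interpolated linearly, $Z'_n$ is built from $R'$ in the same way, and $\beta$ is $\theta$ or an estimate of it.

That theorem gives the level of the test. We study the converse question: if both processes look homogeneous, must the scheme be homogeneous? The processes record only the moments of first and last visits to the urns, and they do not say which urn was visited. So it is not clear how much they can detect.

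The related work falls into three groups.

1. Homogeneous schemes. Gnedin, Hansen and Pitman (2007) give a survey. Functional limit theorems are due to Chebunin and Kovalevskii (2016) and Durieu and Wang (2016). D\c{e}bowski (2026) reviews the classical description of $\E R_k$ by Bernstein functions.

2. Inference on homogeneity. Abebe, Chebunin, Kovalevskii and Zakrevskaya (2022) built a test on $R-R'$. The closest result under an alternative that we know is by Abebe, Chebunin and Kovalevskii (2024). They estimate one change point consistently from $(R,R')$ when the two parts have different Zipf exponents. Wang, Zou and Yin (2018) and Lam-Weil, Carpentier and Sriperumbudur (2022) treat change-point and two-sample tests that use the full table of counts.

3. Extrapolation. Good and Toulmin (1956) and Orlitsky, Suresh and Wu (2016) predict the number of new urns from the table of counts. Brown and Grabovsky (2024) found the exact H\"older exponent for extrapolation of completely monotone functions.

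We show that the two processes detect inhomogeneity exactly when the number of segments is subpolynomial. Below, $C$ and $c$ are positive constants that may change from line to line.

\section{Main results}

The processes do not see what happens to an urn between its first and last visits. Therefore inhomogeneity has to be measured on the rare urns. Put
\[
\bar p_i=\frac1n\sum_{k=1}^np_{k,i},\qquad d_i=\frac12\sum_{k=1}^n|p_{k,i}-\bar p_i|,\qquad \pi_i=\prod_{k=1}^n(1-p_{k,i}).
\]
Thus $d_i$ is the mean number of balls of urn $i$ that must be moved in time to make this urn homogeneous, and $\pi_i$ is the probability that it stays empty. Define
\begin{equation}\label{Delta}
\Delta=\frac1V\sum_i\pi_i\min(1,d_i^2).
\end{equation}
We have $\Delta\le1$, because $\pi_id_i\le\pi_i\sum_kp_{k,i}\le1-\pi_i$.

{\bf Example 1.} Let the distribution change from $p$ to $q$ after the ball $[n/2]$. Then $\Delta$ is bounded away from zero if at least $cV$ urns have $n(p_i+q_i)\le C$ and $n|p_i-q_i|\ge c$. This is so if $p$ and $q$ satisfy (\ref{reg}) with different exponents. It can also be so when $q$ is just a rearrangement of $p$.

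Let $\mathcal B$ be the class of Bernstein functions
\[
\Phi(z)=a_0+a_1z+\int_{(0,\infty)}(1-e^{-zx})\,\nu(dx),\qquad z>0,
\]
where $a_0,a_1\ge0$ and $\nu$ is a measure. They are non-negative, non-decreasing and concave. The class contains $z^\beta$ for $0\le\beta\le1$, and the mean curve $\Phi_p(z)=\sum_i(1-(1-p_i)^z)$ of every homogeneous scheme. For sequences $f,g$ with $f(n)=g(n)$ let
\[
\rho(f,g)=\inf_{\Phi\in\mathcal B:\ \Phi(n)=f(n)}\ \frac1n\sum_{k=1}^n\bigl(|f(k)-\Phi(k)|+|g(k)-\Phi(k)|\bigr).
\]
Our test rejects homogeneity for large values of
\[
D_n=\rho(R,R')/\sqrt{R_n}.
\]

\begin{theorem}
There is an absolute constant $C$ such that the following holds for all $n$ and all $A>0$.

{\rm(i)} For every homogeneous scheme, $\P(D_n>A)\le10/A$.

{\rm(ii)} For every scheme with $s$ segments and $\Delta>0$,
\begin{equation}\label{power}
\P(D_n\le A)\le(A+5)\,\frac{(2s)^{C/\Delta^2}}{\sqrt V}.
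\end{equation}

{\rm(iii)} If every segment has at least $\eta n$ balls, then $(2s)^{C/\Delta^2}$ in (\ref{power}) can be replaced by $(2/\Delta)^{C_\eta}$, where $C_\eta$ depends only on $\eta$.
\end{theorem}

Part (ii) puts no condition on the distributions or on the lengths of the segments. It also gives the power of the test (\ref{W}), whichever estimate of $\theta$ is used.

\begin{corollary}
We have $D_n\le6W_n(\beta)$ for every real $\beta$. Hence, if $\log(2s)=o(\Delta^2\log V)$, then $\inf_\beta W_n^2(\beta)\to\infty$ in probability.
\end{corollary}

\begin{proof}
Let $S(\beta)=\frac1n\sum_{k=1}^n(|Z_n(k/n)|+|Z'_n(k/n)|)$. A linear function with end values $a,b$ has mean square $(a^2+ab+b^2)/3\ge b^2/4$. So $S(\beta)\le\sqrt8\,W_n(\beta)$.

If $0\le\beta\le1$, then $D_n\le S(\beta)$. If $\beta<0$, then $D_n\le S(0)\le S(\beta)$. Let $\beta>1$. Summing $R_k+R'_{n-k}\ge R_n$ over $0\le k\le n$ gives $\sum_k(R_k+R'_k)\ge2R_n\sum_kk/n$. Therefore
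\[
S(\beta)\ge\frac{2\sqrt{R_n}}n\sum_{k=1}^n\bigl(k/n-(k/n)^\beta\bigr)\ge S(1)-S(\beta),
\]
and $D_n\le S(1)\le2S(\beta)$. It remains to apply (\ref{power}).
\end{proof}

The next theorem shows that neither the bound on $s$ nor the second direction of reading can be dropped. We write $\TV$ for the total variation distance.

\begin{theorem}
Let $p$ satisfy (\ref{reg}), and let $\kappa,\gamma\in(0,1)$. There is $\delta>0$ such that for all large $n$ the following schemes exist, both with $V\asymp\alpha(n)$ and $\Delta\ge\delta$.

{\rm(i)} A scheme with $\bar p=p$ and $s\le n^\kappa$, for which the law of the whole pair $(R_k,R'_k)_{k\le n}$ is within $\gamma$ in $\TV$ of its law in the homogeneous scheme $p$.

{\rm(ii)} A scheme with one change, after the ball $[n/2]$, for which the law of $(R_k)_{k\le n}$ is within $\gamma$ in $\TV$ of its law in the homogeneous scheme $p$.
\end{theorem}

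\begin{corollary}
Let $p$ satisfy (\ref{reg}). Consider testing the homogeneous scheme $p$ against all schemes with $\bar p=p$, $s\le s_n$ and $\Delta\ge\delta$. Uniformly consistent tests based on $(R,R')$ exist for every $\delta>0$ if and only if $s_n=n^{o(1)}$.
\end{corollary}

\begin{proof}
Since $1-\pi_i\asymp\min(1,n\bar p_i)$, (\ref{reg2}) gives $V\asymp\alpha(n)=n^{\theta+o(1)}$. If $s_n=n^{o(1)}$, reject when $D_n>\log n$ and apply Theorem~1. Otherwise apply Theorem~2(i) along a subsequence.
\end{proof}

Smallness of $\Delta$ is a strong property. Let $\bar p=p$ satisfy (\ref{reg}), $s=o(V)$ and $\Delta\to0$. Then {\em every} fixed set of $k$ balls occupies on average $\Phi_p(k)+o(V)$ urns. Indeed, urn $i$ contributes at most $\min(1,2d_i)\le\min(1,2np_i)$ to the error. For large $L$ the urns with $np_i\notin[1/L,L]$ contribute a small fraction of $V$. Of the other $O(V)$ urns, all but $s$ have $\pi_i\ge e^{-2L}$, and the Cauchy--Schwarz inequality applies. So two orders of reading control all $n!$ orders.

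We do not claim that the dependence on $\Delta$ in (\ref{power}) is the best possible. Section~5 finds it up to a logarithmic factor for one change point. Section~3 contains the main tools, and Theorems 1 and 2 are proved in Sections 6 and 7.

\section{Mean numbers of non-empty urns}

Put $F(k)=\E R_k$, $B(k)=\E R'_k$, and
\[
\|(f,g)\|=\frac1n\sum_{k=1}^n(|f(k)|+|g(k)|)+2|f(n)|,\qquad \zeta_n=\|(R-F,R'-B)\|,
\]
\[
\eps_n=(\rho(F,B)+1)/V\ \ge\ 1/V\ \ge\ 1/n .
\]

\begin{lemma}
We have $\E\zeta_n\le4\sqrt V$, $\ |\rho(R,R')-\rho(F,B)|\le\zeta_n$, and
\[
\P(D_n\le A)\le\frac{A+5}{\eps_n\sqrt V}.
\]
\end{lemma}

\begin{proof}
The events that two given urns stay empty are negatively correlated, since $1-p-q\le(1-p)(1-q)$. Thus the variances of $R_k$ and $R'_k$ are at most $V$, which gives the first claim.

Rescaling $\Phi$ so that $\Phi(n)$ passes from $V$ to $R_n$, or back, moves each $\Phi(k)$, $k\le n$, by at most $|R_n-V|$. This gives the second claim.

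If $D_n\le A$, then $\eps_nV\le A\sqrt{R_n}+\zeta_n+1$. The right side has mean at most $(A+5)\sqrt V$, and we apply Markov's inequality.
\end{proof}

Let $V_k^+$ be the mean number of non-empty urns when $X_{k+1},\ldots,X_n$ are replaced by independent copies of $X_k$. Let $V_k^-$ be the same mean when $X_1,\ldots,X_{k-1}$ are replaced in this way. In terms of a text, the author of the $k$th word rewrites everything after it, or everything before it. The next lemma says that on average this makes the vocabulary poorer. It is here that both directions are needed.

\begin{lemma}
For every scheme,
\[
V-\frac1{2n}\sum_{k=1}^n(V_k^++V_k^-)\ \ge\ \frac{V\Delta}{10}.
\]
\end{lemma}

\begin{proof}
The function $\psi(u)=e^{-u}-1+u$ is convex, increases on $[0,\infty)$, and satisfies
\begin{equation}\label{psi}
\psi(u)\ge\psi(|u|),\qquad \psi(d/2)\ge\min(1,d^2)/10\quad(d\ge0).
\end{equation}
We bound the contribution of one urn $i$ to the left side. If $\pi_i=0$, it is non-negative. Otherwise put $x_k=-\log(1-p_{k,i})$ and $\Lambda=\sum_kx_k=n\bar x$. In the two modified schemes the urn stays empty with probabilities $e^{-\Lambda_k^\pm}$, where
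\[
\Lambda_k^+=\sum_{l<k}x_l+(n-k+1)x_k,\qquad \Lambda_k^-=kx_k+\sum_{l>k}x_l .
\]
We have $(\Lambda_k^++\Lambda_k^-)/2=\Lambda+u_k$ with $u_k=n(x_k-\bar x)/2$, and $\sum_ku_k=0$. By convexity, the contribution of the urn is
\[
\frac1{2n}\sum_k\bigl(e^{-\Lambda_k^+}+e^{-\Lambda_k^-}\bigr)-e^{-\Lambda}
\ \ge\ \frac{\pi_i}n\sum_k\psi(u_k)\ \ge\ \pi_i\,\psi\Bigl(\frac12\sum_k|x_k-\bar x|\Bigr).
\]
Finally,
\[
d_i\le\frac1{2n}\sum_{k,l}|p_{k,i}-p_{l,i}|\le\frac1{2n}\sum_{k,l}|x_k-x_l|\le\sum_k|x_k-\bar x|,
\]
and (\ref{psi}) completes the proof.
\end{proof}

The number $V_k^+$ is obtained by extrapolating $F$ from the segment of the ball $k$ to the point $n$. For an interval of relative length $\ell$, the H\"older exponent of Brown and Grabovsky (2024) is of order $\ell$. This would allow only $o(\log V)$ segments. We get an exponent of order $1/\log(1/\ell)$, because the function we compare with is a Bernstein function on the whole half-line. The polynomial in the proof comes from the formula of Carne (1985), truncated as in Sachdeva and Vishnoi (2014).

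\begin{lemma}
Let $X_{a+1},\ldots,X_{a+L}$ be identically distributed, $\ell=L/n$, $t=(a+L)/n$, and let $r\ge1$ be an integer. Suppose that $\Phi\in\mathcal B$, $\Phi(n)\le M$, and
\[
\frac1n\sum_{k=a+1}^{a+L}|F(k)-\Phi(k)|\le\eps M,\qquad \eps\ge\frac1n,\qquad (200/\ell)^{r+2}\sqrt\eps\le1 .
\]
Then, for $a<k\le a+L$,
\[
|V_k^+-\Phi(n)|\le M\Bigl(\frac{48}t\,e^{-rt/65}+(200/\ell)^{r+2}\sqrt\eps\Bigr).
\]
\end{lemma}

\begin{proof}
{\bf Step 1 (pointwise bound).}
The assumptions give $L\ge32r$ and $w:=\lceil n\sqrt\eps\rceil\le2n\sqrt\eps\le L/8$. Let $j$ be an integer in $[a+L/4,a+3L/4]$. Then $F(j)$ lies between the averages of $F$ over the $w$ integers ending at $j$ and the $w$ integers starting at $j$. By concavity, $\Phi'\le8M/L$ on $[L/8,n]$. Hence
\begin{equation}\label{point}
|F(j)-\Phi(j)|\le\frac{n\eps M}w+\frac{8wM}L\le\eps'M,\qquad \eps':=17\sqrt\eps/\ell .
\end{equation}

{\bf Step 2 (moments).}
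Put $h=[L/(32r)]\ge L/(64r)$. Choose an integer $m\in[a+L/4,\,a+L/4+h)$ such that $K=(n-m)/h$ is an integer. Then $m\ge tn/4$, and (\ref{point}) holds at $m,m+h,\ldots,m+(r+1)h$.

Let $q$ be the distribution of $X_m$, let $w_i=\prod_{l\le m}(1-p_{l,i})$, and put
\[
G(j)=\sum_i\bigl(1-w_i(1-q_i)^{j-m}\bigr),\qquad j\ge m .
\]
Then $G(j)=F(j)$ for $m\le j\le a+L$, and $G(n)=V_k^+$. There are finite measures $\mu,\sigma$ on $[0,1]$ such that, for integers $u\ge0$,
\[
G(m+uh+h)-G(m+uh)=\int(1-y)^u\mu(dy),
\]
\[
\Phi(m+uh+h)-\Phi(m+uh)=\int(1-y)^u\sigma(dy).
\]
Namely, $\mu$ has masses $w_iy_i$ at the points $y_i=1-(1-q_i)^h$. The measure $\sigma$ is the image of $(1-e^{-hx})e^{-mx}\nu(dx)$ under $y=1-e^{-hx}$, plus the mass $a_1h$ at zero.

Expanding $y^j$ in powers of $1-y$ and using (\ref{point}), we get
\begin{equation}\label{mom}
\Bigl|\int y^j\,d(\mu-\sigma)\Bigr|\le2^{j+1}\eps'M,\qquad 0\le j\le r .
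\end{equation}
Since $(mx)^{j+1}e^{-mx}\le(j+1)!\,(1-e^{-mx})$, we also have
\begin{equation}\label{tail}
\int y^j\,d\sigma\le(j+1)!\,(h/m)^{j+1}M,\qquad j\ge0 .
\end{equation}

{\bf Step 3 (polynomial approximation).}
Put $g(y)=\sum_{u=0}^{K-1}(1-y)^u$, so that
\[
|V_k^+-\Phi(n)|\le\eps'M+\Bigl|\int g\,d(\mu-\sigma)\Bigr| .
\]
Let $y_0=8rh/m$. Then $\ell/8\le y_0\le1$ and $Ky_0\le32r/t$. Let $S_u$ be a random walk from zero whose steps equal $1,-1,0$ with probabilities $y_0/2,\,y_0/2,\,1-y_0$. Let $T_j$ be the Chebyshev polynomials. From $\E\cos(S_u\varphi)=(1-y_0+y_0\cos\varphi)^u$ we obtain the polynomial identity
\[
(1-y)^u=\E\,T_{|S_u|}(1-y/y_0).
\]
By Bernstein's inequality, for $u<K$,
\[
\P(|S_u|>r)\le2\exp\Bigl(-\frac{r^2}{2(Ky_0+r/3)}\Bigr)\le2e^{-rt/65}.
\]
Define two polynomials of degree at most $r$:
\[
P(y)=\sum_{u=0}^{K-1}\E\bigl[T_{|S_u|}(1-y/y_0);\ |S_u|\le r\bigr],\qquad
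Q(y)=2K\bigl(e^{-rt/65}+(2y/y_0)^r\bigr).
\]
Then $|g-P|\le Q$ on $[0,1]$. For $y\le2y_0$ this follows from $|T_j|\le1$ on $[-1,1]$. For $y>2y_0$ it follows from $0\le g\le K$ and from $|T_j(x)|\le|2x|^j$ for $|x|\ge1$. The measures $\mu$ and $\sigma$ are non-negative, so
\begin{equation}\label{three}
\Bigl|\int g\,d(\mu-\sigma)\Bigr|\le\Bigl|\int P\,d(\mu-\sigma)\Bigr|+\Bigl|\int Q\,d(\mu-\sigma)\Bigr|+2\int Q\,d\sigma .
\end{equation}

We have $Kh/m\le4/t$ and $(r+1)!\le2r^r$. By (\ref{tail}), the last term in (\ref{three}) is at most
\[
\frac{16M}t\Bigl(e^{-rt/65}+\frac{(r+1)!}{(4r)^r}\Bigr)\le\frac{48M}te^{-rt/65}.
\]
For a polynomial $\sum c_jy^j$ consider the norm $\sum|c_j|2^j$. The roots of $T_j(1-y/y_0)$ are positive, so its coefficients alternate in sign, and its norm is $T_j(1+2/y_0)\le(6/y_0)^j$. Thus the norms of $P$ and $Q$ add up to at most $5K(48/\ell)^r$, where $K\le64r/\ell$. By (\ref{mom}), the first two terms in (\ref{three}), together with $\eps'M$, do not exceed
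\[
\eps'M\bigl(1+640\,r\ell^{-1}(48/\ell)^r\bigr)\le(200/\ell)^{r+2}\sqrt\eps\,M . \qedhere
\]
\end{proof}

\section{Change point estimation}

Let $\mathcal M_\eta$ be the class of schemes in which $X_1,\ldots,X_m$ have some distribution $p$, the other balls have some distribution $q$, and $\eta n\le m\le(1-\eta)n$. Choose a scheme $(\widehat m,\widehat p,\widehat q)\in\mathcal M_\eta$ whose mean curves $\widehat F,\widehat B$ minimize $\|(R-\widehat F,R'-\widehat B)\|$ up to an additive error $1$. A countable dense subclass suffices, so the choice can be made measurable.

\begin{theorem}
For any $\eta,\delta>0$ there are $c>0$ and $V_0$ such that, for every scheme in $\mathcal M_\eta$ with $\Delta\ge\delta$ and $V\ge V_0$,
\[
\P\bigl(|\widehat m-m|\ge nV^{-c}\bigr)\le9V^{-1/4}.
\]
\end{theorem}

By Example~1, this covers different Zipf exponents, the case studied with another estimate by Abebe, Chebunin and Kovalevskii (2024). It also covers equal exponents and distributions that have no exponent.

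\begin{proof}
We have $\|(F-\widehat F,B-\widehat B)\|\le2\zeta_n+1$. By Lemma~1, this is at most $V^{3/4}$ with probability at least $1-9V^{-1/4}$. We work on this event. In particular, $\widehat V=\widehat F(n)$ is within $V^{3/4}$ of $V$.

Put $M=2V/\eta$ and $\eps=V^{-1/4}$. By concavity, $\Phi_{\widehat p}(n)\le M$ and $\Phi_q(n)\le M$. Fix $r$ with $96\eta^{-2}e^{-r\eta/65}\le\delta/200$, and let $c=1/(16(r+2))$. If $V$ is large, Lemma~3 applies to all blocks with $\ell\ge V^{-c}$ and $t\ge\eta$, and its bound is at most $\delta V/100$.

Suppose that $\widehat m\ge m+nV^{-c}$. The opposite case follows by time reversal. We have $\widehat F=\Phi_{\widehat p}$ on $[1,\widehat m]$. Lemma~3 for the true scheme and the blocks $(0,m]$ and $(m,\widehat m]$ gives
\[
|\Phi_p(n)-\Phi_{\widehat p}(n)|\le\delta V/100,\qquad |V-\Phi_{\widehat p}(n)|\le\delta V/100 .
\]
Next, $B=\Phi_q$ on $[1,n-m]$. Lemma~3 for the reversed fitted scheme and the block $(n-\widehat m,n-m]$ gives $|\widehat V-\Phi_q(n)|\le\delta V/100$.

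So for large $V$ both $\Phi_p(n)$ and $\Phi_q(n)$ are within $\delta V/50$ of $V$. Each $V_k^\pm$ equals $V$, $\Phi_p(n)$ or $\Phi_q(n)$, and this contradicts Lemma~2.
\end{proof}

\section{Test for one change point}

For one change the two processes are almost as good as the whole sample in the minimax sense. By Corollary~1, the same is true of the statistic (\ref{W}).

\begin{theorem}
{\rm(i)} For every scheme in $\mathcal M_\eta$ with $\Delta>0$,
\[
\P(D_n\le A)\le C_\eta(A+5)\,\frac{\log^4(4V)}{\Delta\sqrt V}.
\]

{\rm(ii)} Let $p$ satisfy (\ref{reg}), let $0<\gamma\le1/2$, and let $n$ be large. For any test based on $X_1,\ldots,X_n$ there is a scheme with one change, after the ball $[n/2]$, with $V\asymp\alpha(n)$ and $\Delta\ge c\gamma/\sqrt V$, at which the rejection probability exceeds that at the homogeneous scheme $p$ by at most $\gamma$. Here $c$ depends only on $p$.
\end{theorem}

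\begin{proof}
(i) Let $r=\lceil\log_2(4V)\rceil$, and let the constants depend on $\eta$. By Lemma~1 it is enough to prove $\Delta\le Cr^4\eps_n$. By symmetry we assume $m\le n/2$. We also assume $m\ge4r^2$, since otherwise $\eps_n\ge1/n\ge\eta/(4r^2)$. Choose $\Phi$ for which the expression in the definition of $\rho(F,B)$ is at most $\eps_nV$. Recall that $\eps_nV\ge1$.

Let $f$ be $\Phi_p-\Phi$ or $\Phi_q-\Phi$. In both cases $\sum_{k\le m}|f(k)|\le n\eps_nV$. In the complex disc $|z-m|<m$ we have $|1-e^{-zx}|\le4(1-e^{-mx})$. So $f$ is analytic there and $|f|\le8V$. By Cauchy's estimates, on $[m/2,3m/2]$ we have $|f'|\le16V/m\le C$, and $f$ is within $8V2^{-r}\le2$ of its Taylor polynomial $P$ of degree $r$ at $m$. Hence the mean of $|P|$ over $[m/2,m]$ is at most $C\eps_nV$.

Map $[m/2,m]$ onto $[-1,1]$ and expand $P$ in Legendre polynomials. The $j$th coefficient is at most $C(2j+1)\eps_nV$ in absolute value. For $1\le x\le1+4/r^2$ and $j\le r$, the $j$th polynomial is bounded by $(x+\sqrt{x^2-1})^j\le e^3$. Therefore
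\[
|f|\le Cr^2\eps_nV\quad\text{on }[m,\,m+m/r^2].
\]
The interval $[m/(2r^2),m/r^2]$ contains at least $m/(4r^2)$ integers. For one of them, say $w$, we have $|F(m+w)-\Phi(m+w)|\le Cr^2\eps_nV$. With $u=w/(m+w)\ge1/(4r^2)$ we get
\begin{equation}\label{gap}
F(m+w)-(1-u)\Phi_p(m+w)-u\Phi_q(m+w)\le Cr^2\eps_nV .
\end{equation}

By convexity, each urn gives a non-negative contribution to the left side. If $\pi_i>0$, put $x=-\log(1-p_i)$ and $y=-\log(1-q_i)$. Then $m|x-y|\ge m|p_i-q_i|\ge d_i$. By (\ref{psi}), the contribution is
\[
e^{-mx-wy}\bigl((1-u)\psi(w(x-y))+u\psi(m(y-x))\bigr)\ge u\pi_i\min(1,d_i^2)/10 .
\]
Thus the left side of (\ref{gap}) is at least $V\Delta/(40r^2)$, as required.

(ii) We use the random signs of Paninski (2008). Take $N\asymp\alpha(n)$ disjoint pairs of urns with $1\le np_i\le2$, and put $a=(\gamma^2/N)^{1/4}$. After the change, move probability $a/n$ from one urn of each pair to the other, in independent uniformly random directions. Every resulting scheme has $\Delta\ge ca^2\ge c\gamma/\sqrt V$.

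Let $\sigma_1,\ldots,\sigma_N$ be independent symmetric signs. The likelihood ratio of the mixture to the homogeneous scheme has second moment
\[
\E\Bigl(1+\sum_{j=1}^N\sigma_jc_j\Bigr)^{n-[n/2]}\le\prod_j\cosh(nc_j)\le e^{2\gamma^2},
\]
where $c_j=(a/n)^2(1/p_i+1/p_{i'})\le2a^2/n$ for the $j$th pair $(i,i')$. So the total variation distance is at most $\frac12(e^{2\gamma^2}-1)^{1/2}\le\gamma$.
\end{proof}

\section{Proof of Theorem 1}

{\bf Step 1 (homogeneous schemes).}
Here $\rho(F,B)=0$, so $D_n\le\zeta_n/\sqrt{R_n}$ by Lemma~1. If $V\ge A$, then
\[
\P(D_n>A)\le\P(R_n<V/2)+\P\bigl(\zeta_n>A\sqrt{V/2}\bigr)\le\frac4V+\frac{4\sqrt2}A\le\frac{10}A .
\]
If $V<A$, we use $D_n\le2\sqrt{R_n}$ and $\P(R_n>A^2/4)\le4/A$.

{\bf Step 2 (arbitrary segments).}
Choose $\Phi$ for which the expression in the definition of $\rho(F,B)$ is at most $\eps_nV$. Put
\[
u=\Delta/50,\qquad r=\lceil65u^{-1}\log(48/u^2)\rceil,
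\]
and suppose that
\begin{equation}\label{contra}
(200s/u)^{r+2}\sqrt{\eps_n}\le u .
\end{equation}
Call a segment good if it has at least $un/s$ balls and its last ball has number at least $un$. The other segments contain at most $2un$ balls in total. If $k$ lies in a good segment, Lemma~3 with $M=V$ gives $V_k^+\ge(1-2u)V$. For the other $k$ we use $V_k^+\ge0$. Hence
\[
\frac1n\sum_kV_k^+\ge(1-4u)V .
\]
The reversed scheme gives the same bound for $V_k^-$. Since $4u<\Delta/10$, this contradicts Lemma~2.

So (\ref{contra}) is false, and
\[
\log(1/\eps_n)\le(2r+6)\log(200s/u)\le C\Delta^{-2}\log(2s).
\]
Now (ii) follows from Lemma~1.

{\bf Step 3 (long segments).}
In case (iii) every segment has $\ell,t\ge\eta$. Take $r=\lceil65\eta^{-1}\log(48/(\eta u))\rceil$. The argument of Step~2 shows that $(200/\eta)^{r+2}\sqrt{\eps_n}>u$. Thus $1/\eps_n\le(2/\Delta)^{C_\eta}$, and Lemma~1 applies again. \qed

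\section{Proof of Theorem 2}

We first perturb a small group of urns so that the intensities of first and last visits hardly change. Then we repeat this in many groups and show that the unperturbed urns hide the remaining differences.

{\bf Step 1 (one group of urns).}
Fix $r\ge2$ and numbers $\lambda_l\in[2l,2l+1]$, $1\le l\le2r+4$. Let $t_j=t_0+jh$, $0\le j\le J$, be a grid in $[1/5,2/5]$ with $Jh\ge1/10$, and let $T=(t_0,t_J]$. In this step the constants depend only on $r$, and $h$ is small.

We construct functions $x_l$ on $[0,1]$, with $|x_l-\lambda_l|\le1$, that equal $\lambda_l$ outside $T$, are constant on each $(t_j,t_{j+1}]$, and satisfy
\begin{equation}\label{g1}
\int_0^1x_l=\lambda_l,\qquad \max_l\int_0^1|x_l-\lambda_l|\ge c,
\end{equation}
\begin{equation}\label{g2}
\sum_l(x_l(t)-\lambda_l)=0,\qquad \sum_le^{-\lambda_l}(x_l(t)-\lambda_l)=0,
\end{equation}
\begin{equation}\label{g3}
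\begin{split}
\Bigl|\sum_l\bigl(x_l(t)e^{-\int_0^tx_l}-\lambda_le^{-\lambda_lt}\bigr)\Bigr|&\le Ch^r,\\
\Bigl|\sum_l\bigl(x_l(t)e^{-\int_t^1x_l}-\lambda_le^{-\lambda_l(1-t)}\bigr)\Bigr|&\le Ch^r .
\end{split}
\end{equation}

{\em The equations.} Write $(\nabla g)_j=(g_{j+1}-g_j)/h$. Let $\mathcal U$ be the space of sequences $(g_j)_{0\le j\le J}$ with $g_0=g_J=0$, with the norm $\max|\nabla g|$. For $U\in\mathcal U^{2r+4}$ let $x_l$ take the value $x_{l,j}=\lambda_l+(\nabla U_l)_j$ on $(t_j,t_{j+1}]$. Put $y(x)=(1-e^{-hx})/h$ and, for $0\le k\le r$,
\[
H^+_{k,j}=\sum_le^{-\lambda_lt_j}\bigl(e^{-U_{l,j}}y(x_{l,j})^k-y(\lambda_l)^k\bigr),\qquad
Y^+_{k,j}=\sum_le^{-\lambda_lt_j}y(\lambda_l)^kU_{l,j}.
\]
Here $H^+_{k,j}$ is defined for $j<J$, and for $k=0$ also at $j=J$. Define $H_k^-$ and $Y_k^-$ in the same way for the reflected functions $x_l(1-t)$. That is, replace $t_j$ and $U_{l,j}$ by $1-t_{J-j}$ and $-U_{l,J-j}$. Let $Z_1=\sum_lU_l$ and $Z_2=\sum_le^{-\lambda_l}U_l$.

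Note that $H_0^\pm\in\mathcal U$ and $\nabla H_0^\pm=-H_1^\pm$. We look for a non-trivial zero of the map
\[
\mathcal H(U)=(H_0^\pm,Z_1,Z_2;\ H_2^\pm,\ldots,H_r^\pm)\in\mathcal U^4\times(\ell^\infty)^{2r-2}.
\]
Let $\mathcal L$ be its derivative at zero. For $1\le k\le r$, each $H^\pm_{k,j}$ is a function of one value of $U$ and one value of $\nabla U$, with second derivatives bounded uniformly in $h$. Hence $\mathcal H-\mathcal L$ has Lipschitz constant at most $Ca$ on the ball of radius $a\le1$.

{\em Change of coordinates.} The linear map $U\mapsto(Y_0^\pm,\ldots,Y_r^\pm,Z_1,Z_2)$ acts at the grid point $t$ by a square matrix. Up to signs, its rows are the values at $\lambda_1,\ldots,\lambda_{2r+4}$ of
\[
y(\lambda)^ke^{-\lambda t},\quad y(\lambda)^ke^{-\lambda(1-t)}\quad(0\le k\le r),\qquad 1,\qquad e^{-\lambda}.
\]
At $h=0$ we have $y(\lambda)=\lambda$. The numbers $0,t,1-t,1$ are distinct. By Rolle's theorem, a non-trivial combination of these $2r+4$ functions then has at most $2r+3$ real zeros. So the matrix is invertible at $h=0$. By compactness, for small $h$ its inverse is uniformly bounded and uniformly Lipschitz in $t\in[1/5,2/5]$. Thus our linear map is an automorphism of $\mathcal U^{2r+4}$, and both it and its inverse have norm at most $C$.

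{\em The linearized system.} For either sign, direct differentiation shows that the linear parts of $H_0$ and $H_k$ are
\[
-Y_0\qquad\text{and}\qquad k\nabla Y_{k-1}+(k-1)Y_k\quad(2\le k\le r).
\]
So $Y_0^\pm,Z_1,Z_2$ are read off from $\mathcal LU$. To invert $\mathcal L$ on the right, it remains to solve
\begin{equation}\label{chain}
k\nabla Y_{k-1}+(k-1)Y_k=f_k\quad(2\le k\le r),\qquad Y_1,\ldots,Y_r\in\mathcal U,
\end{equation}
for bounded $f_k$. A choice of $Y_r$ determines $Y_{r-1},\ldots,Y_1$ with zero initial values, and we must make their values at $J$ vanish.

Fix a smooth non-zero $\varphi\ge0$ supported in $[1/30,1/15]$, and put $\varphi_j=\varphi(jh)$. If $f=0$ and $Y_r=\nabla^i\varphi$ with $i\le r-1$, then $Y_{r-k}=c_k\nabla^{i-k}\varphi$ for $k\le i$. Here $c_k\ne0$ depends only on $k$ and $r$. These sequences vanish at $J$. If $i\le r-2$, the next sequence $Y_{r-i-1}$ ends at $c_{i+1}h\sum_j\varphi_j$, which is bounded away from zero.

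Therefore the values of $Y_{r-1},\ldots,Y_1$ at $J$ produced by $i=0,\ldots,r-2$ form a bounded triangular matrix with a bounded inverse. Taking for $Y_r$ a combination of these $\nabla^i\varphi$, we solve (\ref{chain}) for any $f$. So $\mathcal L$ has a linear right inverse $\mathcal S$ of norm at most $C$.

The choice $i=r-1$ for the sign $+$, with all other coordinates zero, gives $U^*$ with $\mathcal LU^*=0$ and $Y_1^+=c_{r-1}\varphi$. Its norm is at most $C$, and $\max_{l,j}|U^*_{l,j}|\ge c$.

{\em The solution.} For a small constant $a>0$, the map
\[
U\mapsto aU^*-\mathcal S(\mathcal H(U)-\mathcal LU)
\]
is a contraction of the ball of radius $2a\|U^*\|$. Its fixed point satisfies $\mathcal H(U)=0$ and $\|U-aU^*\|\le Ca^2$. This gives $|x_l-\lambda_l|\le1$, (\ref{g1}) and (\ref{g2}).

Moreover, $H_k^\pm=0$ for all $0\le k\le r$. Since $e^{-khx}=(1-hy(x))^k$, the function
\[
u\mapsto\sum_le^{-\lambda_lt_j}\bigl(e^{-U_{l,j}-ux_{l,j}}-e^{-u\lambda_l}\bigr)
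\]
vanishes at $u=0,h,\ldots,rh$. Its derivative of order $r+1$ is bounded. By Rolle's theorem, its first derivative is $O(h^r)$ on $[0,h]$. This is the first bound in (\ref{g3}). The second follows by reflection.

{\bf Step 2 (the scheme for part (i)).}
We may assume $\kappa<1-\theta$. Fix an integer $r>1/\kappa$ and put
\[
t_0=\lceil n/5\rceil/n,\qquad h=\lceil n^{1-\kappa}\rceil/n,\qquad J=\lceil1/(10h)\rceil,\qquad \lambda_i=np_i .
\]
Let $N=[c_0\alpha(n)]$, where $c_0>0$ is small and will be chosen last. The constants $C,c$ below do not depend on $c_0$.

By (\ref{reg2}), there are $N$ disjoint groups of $2r+4$ urns whose $\lambda_i$ are as in Step~1. For these {\em perturbed} urns put $p_{k,i}=x_i(k/n)/n$. For all other urns put $p_{k,i}=p_i$. By (\ref{g2}) this is an urn scheme, and $s\le J+2\le n^\kappa$. By (\ref{g1}), $\bar p=p$ and $\Delta\ge cc_0$.

{\bf Step 3 (Poissonization).}
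Give each ball one of four colours, according to whether it is the first in its urn and whether it is the last. The sequence of colours determines $(R,R')$.

Call the urns with $1\le\lambda_i<2$ {\em background} urns. Call a ball {\em special} if it falls into a perturbed or a background urn. In both schemes every ball is special with the same probability $\omega=O(\alpha(n)/n)$. The grid cuts the balls into $J+2$ blocks. Suppose that we know the sequence of colours of the special balls in each block. The full sequence of colours is then obtained by a random procedure that is the same in both schemes: place the special balls uniformly in their blocks, keeping their order, and draw the other balls.

By Barbour and Hall (1984), a sum of independent indicators with probabilities at most $\omega$ is within $\omega$ in $\TV$ of the Poisson law with the same mean. So we can make the numbers of special balls in the blocks Poisson, at a total cost $2(J+2)\omega\to0$. The perturbed and background urns then receive independent Poisson processes on $[0,1]$. Their rates are $\lambda_i$, except that the perturbed urns have rates $x_i(t)$ in the inhomogeneous scheme. It is enough to compare the two resulting point processes of times and colours.

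{\bf Step 4 (masking by Poisson noise).}
Let $\Pi$ be a Poisson process of constant intensity $b$ on $T\times\{\text{colours}\}$, a space of measure at most $4$. Call a finite point process on this space {\em $v$-bounded} if its factorial moment densities $g_j$ satisfy $g_j\le v^j$ for all $j$. We claim that, if $\xi,\xi'$ are $v$-bounded, are independent of $\Pi$, and have the same intensity, then
\begin{equation}\label{mask}
\TV(\Pi+\xi,\ \Pi+\xi')\le4v^2/b .
\end{equation}

Let $I_j$ be the multiple Wiener--It\^o integrals with respect to $\Pi$; see Last and Penrose (2017), Chapters 12 and 18. Integrals of different orders are orthogonal, and $\E I_j(g)I_j(g')=j!\,b^j\langle g,g'\rangle$ for symmetric $g,g'$. For $-1\le f\le0$,
\[
\prod_{z\in\Pi}(1+f(z))=e^{b\int f}\sum_{j\ge0}\frac{I_j(f^{\otimes j})}{j!},\qquad
\E\prod_{z\in\xi}(1+f(z))=\sum_{j\ge0}\frac{\langle g_j,f^{\otimes j}\rangle}{j!}.
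\]
Comparing generating functionals, we see that the law of $\Pi+\xi$ has density $\sum_jI_j(g_j)/(j!\,b^j)$ with respect to the law of $\Pi$. The terms with $j=0,1$ are the same for $\xi$ and $\xi'$. So the squared $L^2$ distance between the two densities is at most $\sum_{j\ge2}(4v^2/b)^j/j!$. This proves (\ref{mask}) if $4v^2\le b$, and otherwise (\ref{mask}) is trivial.

Now let $(\xi_i)$ and $(\xi'_i)$ be two finite families of independent processes, independent of $\Pi$, with $\xi_i$ and $\xi_i'$ both $v_i$-bounded. Let $\mu,\mu'$ be their total intensities. Using (\ref{mask}), replace the processes one at a time by Poisson processes with the same intensities. Two Poisson processes with intensities $f,f'$ have Hellinger affinity $\exp(-\frac12\|\sqrt f-\sqrt{f'}\|_2^2)$, so their distance is at most $\|\sqrt f-\sqrt{f'}\|_2$. Therefore
\begin{equation}\label{mask2}
\TV\Bigl(\Pi+\sum_i\xi_i,\ \Pi+\sum_i\xi'_i\Bigr)\le\frac8b\sum_iv_i^2+\frac{\|\mu-\mu'\|_2}{\sqrt b}.
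\end{equation}
Summands that are already Poisson can be omitted from $\sum_iv_i^2$.

{\bf Step 5 (both directions).}
For every perturbed or background urn, condition on its arrival times outside $T$ and on the number $k_i$ of its arrivals in $T$. By (\ref{g1}), these data have the same law in both schemes. They determine the colours of all arrivals outside $T$, and the number of arrivals of each colour that each urn has in $T$.

Given the data, the urns are independent. The $k_i$ arrivals of a perturbed urn are independent, with a density bounded by $15$. So its coloured process in $T$, denoted by $\xi_i$ and $\xi_i'$ in the two schemes, is $15k_i$-bounded.

A background urn with $k_i=1$ gives one uniform point in $T$ of a known colour. Each of the four colours arises in this way with probability at least $c$. Hence there is $b=c\alpha(n)$ such that, with probability tending to one, every colour has at least $2b$ such urns.

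On this event the conditional process in $T$ can be generated from $\Pi+\sum\xi_i$, or from $\Pi+\sum\xi'_i$, by one common procedure. For each colour, add independent uniform points until we reach the known total for the perturbed urns and the background urns with $k_i=1$. Then add the other background urns. The procedure fails only if $\Pi$ has more than $2b$ points of some colour, and this has probability $o(1)$. So the distance between the two schemes is at most $o(1)$ plus the mean of the right side of (\ref{mask2}).

We have $\E\sum v_i^2\le CN$. The function $\mu-\mu'$ is a sum of $(2r+4)N$ independent terms bounded by $15k_i$. Its mean is the difference of the unconditional intensities of the colours. In an urn with rate $x(t)$, the intensities of all arrivals, of first arrivals, of last arrivals, and of arrivals that are both first and last are
\[
x(t),\qquad x(t)e^{-\int_0^tx},\qquad x(t)e^{-\int_t^1x},\qquad x(t)e^{-\int_0^1x}.
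\]
The intensities of the four colours are linear combinations of these. By (\ref{g1})--(\ref{g3}), $\E(\mu-\mu')=O(Nh^r)=o(1)$ uniformly. Thus $\E\|\mu-\mu'\|_2^2\le CN$, and the distance is at most $C\sqrt{c_0}+o(1)$. A small $c_0$ gives (i).

{\bf Step 6 (one direction).}
Let $m=[n/2]$, $\tau=m/n$, $T=(\tau,1]$ and $w_i=(1-p_i)^m$. The perturbed urns are now $N$ urns with $\lambda_i\in[4,5]$ and $N$ urns with $\lambda_i\in[2,3]$. List them as $i_1,\ldots,i_{2N}$ in non-increasing order of $\lambda_i$. With sums taken over these urns, put
\[
\sigma=\sum w_i\delta_{\lambda_i},\qquad
\lambda'_{i_j}=\min\{x:\ \sigma[0,x]\ge w_{i_1}+\ldots+w_{i_j}\},\qquad
\sigma'=\sum w_i\delta_{\lambda'_i}.
\]
The measures $\sigma,\sigma'$ on $[2,5]$ have equal masses, and their distribution functions differ by at most $1$. Integration by parts gives
\begin{equation}\label{fw}
\int xe^{-(t-\tau)x}(\sigma-\sigma')(dx)=O(1)\quad\text{uniformly in }t\in T .
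\end{equation}
The first $N$ urns have smaller total weight than the other $N$. So $\lambda'_{i_j}\le3\le\lambda_{i_j}-1$ for $j\le N$.

Let the first $m$ balls have distribution $p$. After that, give the perturbed urns the probabilities $\lambda'_i/n$, give urn $1$ the probability $p_1+\sum(\lambda_i-\lambda'_i)/n$, and leave the other urns unchanged. Then $V\asymp\alpha(n)$ and $\Delta\ge cc_0$.

Condition on $X_1,\ldots,X_m$. They have the same law in both schemes and occupy urn $1$ with probability tending to one. We use two colours, first and not first. The background urns are now those with $\gamma/8\le\lambda_i\le\gamma/4$. We also declare special an independently thinned part of the later balls of urn $1$. Its rate is $\alpha(n)$ in the homogeneous scheme and $\alpha(n)+\sum(\lambda_i-\lambda'_i)$ in the other. The probability of being special is then the same in both schemes, and Step~3 applies to the last $n-m$ balls.

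If $c_0\le1/12$, urn $1$ supplies a Poisson process of the colour ``not first'' with intensity at least $\alpha(n)/2$. For the colour ``first'', condition also on the set of background urns that are empty at time $\tau$ and receive at most one ball in $T$. With probability tending to one there are at least $c\alpha(n)$ of them. Each gives, independently, one uniform point with a probability between $c$ and $\gamma/4$. By the Barbour--Hall bound, at a cost $\gamma/4$ in each scheme we may replace these points by a Poisson process of intensity at least $c\alpha(n)$. The remaining background urns are independent of all this and have the same law in both schemes.

So (\ref{mask2}) applies with $b=c\alpha(n)$ and with $v_i=5$ for the perturbed urns. The sum of $\mu-\mu'$ over the two colours is zero. For the colour ``first'', $\mu-\mu'$ is a sum of $2N$ bounded, negatively correlated or uncorrelated indicators taken with bounded coefficients, and its mean is given by (\ref{fw}). These are the indicators that the perturbed urns are empty after $m$ balls. Their pairwise covariances are $O(1/n)$ in absolute value, and $N\le n$. Hence $\E\|\mu-\mu'\|_2^2\le CN$.

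The total distance is at most $\gamma/2+C\sqrt{c_0}+o(1)$. A small $c_0$ gives (ii). \qed

\end{document}
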